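# A limit to the accuracy of regression-type bootstrap in nonlinear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimates in a nonparametric autoregression can be bootstrapped by simulating a fitted autoregression or, more simply, a regression. We show that for one-sided confidence bounds the simpler approach has a price. Consider any procedure that uses only the unordered set of transitions starting in a fixed compact interval and stays suitably close to a normal approximation. Its worst-case coverage error is at least of order $\sqrt{h/T}$, where $h$ is the bandwidth and $T$ the sample size. For bounded smooth models with symmetric light-tailed innovations, kernels of order $s$ and $h=T^{-\beta}$ with $1/s<\beta<1/3$, a wild bootstrap attains this order, and a studentized autoregression bootstrap beats it by a power of $T$.

## 1 Introduction

Let $X_0,\dots,X_T$ be observations of the stationary process

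$$X_{t+1}=m(X_t)+\sigma(X_t)\,\varepsilon_{t+1},\tag{1.1}$$

where the $\varepsilon_t$ are i.i.d. with mean 0 and variance 1. At a fixed point $x$ we estimate $m$ by

$$\hat m_h(x)=\sum_tK_tX_{t+1}\Big/\sum_tK_t,\qquad K_t=K\big((X_t-x)/h\big).\tag{1.2}$$

Sums run over $0\le t<T$, and we put $n=Th$.

Franke, Kreiss and Mammen (2002), cited below as FKM, proved the consistency of three bootstrap schemes for $\hat m_h(x)$. Their *autoregression bootstrap* simulates a fitted version of (1.1). Their *regression bootstrap* and *wild bootstrap* keep the design fixed and ignore the dynamics. The first scheme needs the strongest assumptions and the hardest proof, but the conclusion is the same for all three. This leaves open whether anything is gained by imitating the dynamics.

Later work has mostly supported the simple schemes. Kernel estimates behave to first order as if the data were independent, which Hart (1996) called whitening by windowing. Neumann and Kreiss (1998) turned this into a strong approximation and justified wild bootstrap bands. Grama and Neumann (2006) proved a local asymptotic equivalence with regression. For the autoregression bootstrap, Franke, Kreiss, Mammen and Neumann (2002) obtained ergodicity and further consistency results. Coverage errors were expanded for independent data by Hall (1992) and Neumann (1995), and minimized over classes of intervals by Calonico, Cattaneo and Farrell (2022). Expansions under dependence, such as that of Lahiri (2010), concern root-$T$ statistics. We know of no earlier result that separates the three schemes by their coverage accuracy.

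We give such a separation. Dependence shifts the law of the studentized estimate by a multiple of $\sqrt{h/T}$ (Theorem 2). Our main result is that no procedure of regression type, as defined in Section 2.3, can remove an error of this order from one-sided bounds (Theorem 1). This holds for all bandwidths with $h\to0$ and $Th\to\infty$. It is unrelated to smoothing bias, since $m$ is constant in the least favourable family. Under the assumptions of Section 3, the studentized autoregression bootstrap does remove the error (Theorem 3).

The shift is a local form of the $1/T$ bias of autocorrelations (Kendall, 1954), and is of the kind found in martingale expansions (Mykland, 1993). Gonçalves and Kaffo (2015) showed for linear dynamic panels that a recursive bootstrap captures such a bias and a fixed-design bootstrap does not. Resampling after optional stopping meets a similar problem (Chuang and Lai, 1998). Those results concern particular procedures, whereas Theorem 1 covers a whole class. Its proof borrows from Woodroofe (1986) the idea of averaging over a smooth prior and integrating by parts.

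Section 2 describes the procedures and Section 3 states the results. Sections 4 and 5 contain auxiliary results, and Section 6 completes the proofs.

## 2 How to Bootstrap a Confidence Bound

For $r\ge1$, $A\ge1$ and an integer $s\ge2$, let $\mathcal M=\mathcal M(r,s,A)$ be the class of models (1.1) with the following properties.

**(A1)** $m$, $\sigma$ and the innovation density $p_\varepsilon$ have continuous derivatives of orders $0,\dots,s$ bounded by $A$, and $\sigma\ge1/A$.

**(A2)** $p_\varepsilon$ is symmetric and $A^{-1}e^{-A|v|^r}\le p_\varepsilon(v)\le Ae^{-|v|^r/A}$.

An example is the model $X_{t+1}=4\sin X_t+\varepsilon_{t+1}$ with normal errors that FKM simulate.

Write $q(u,y)$ for the transition density, $q_j$ for the $j$-step density and $p$ for the stationary density. Doeblin's condition holds, so $|q_j(u,y)-p(y)|\le C\rho^j$ with $\rho<1$. Here and below, $c$ and $C$ are generic positive constants. Put $c_K=\int K^2$. The asymptotic variance of $\sqrt n\,\hat m_h(x)$ is
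$$\tau^2=c_K\sigma^2(x)/p(x).$$
The standard normal distribution function and density are $\Phi$ and $\varphi$. Undefined quotients are set to zero.

A *procedure* is a data-dependent nonincreasing function $\hat\alpha:\mathbb R\to[0,1]$. The half-line $\{\theta:\hat\alpha(\theta)\le\alpha\}$ is its confidence set for $m(x)$ at nominal level $\alpha$. Fix any $0<\alpha_1<\alpha_2<1$. The *coverage error* is

$$e_T(\hat\alpha)=\sup_{\alpha_1\le\alpha\le\alpha_2}\big|P\{\hat\alpha(m(x))\le\alpha\}-\alpha\big|.$$

### 2.1 Autoregression Bootstrap

Let $L$ be a symmetric $C^\infty$ probability density supported on $[-1,1]$. Let $\hat m_g(u)$ and $\hat\sigma_g^2(u)$ be the mean and variance of the $X_{t+1}$ under weights proportional to $L((X_t-u)/g)$. Define $(\tilde m,\tilde\sigma)$ as $(\hat m_g,\hat\sigma_g)$ on an interval $[-\gamma_T,\gamma_T]$ and as $(0,1)$ elsewhere.

Take the residuals $(X_{t+1}-\hat m_g(X_t))/\hat\sigma_g(X_t)$ with $|X_t|\le\gamma_T$. Symmetrize their empirical law, smooth it with kernel $L$ and bandwidth $b$, and rescale it to variance 1. Call the resulting density $\hat f$. With $\varepsilon_t^*$ i.i.d. from $\hat f$, generate

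$$X_{t+1}^*=\tilde m(X_t^*)+\tilde\sigma(X_t^*)\,\varepsilon^*_{t+1},\qquad X^*_{-T}=0.$$

Apart from the symmetrization, the rescaling and the burn-in, this is the scheme of FKM. We apply it to the studentized estimate

$$R(\theta)=\frac{\hat m_h(x)-\theta}{\hat s},\qquad \hat s^2=\frac{\sum_tK_t^2(X_{t+1}-\hat m_h(x))^2}{(\sum_tK_t)^2}.$$

With $R^*$ computed from $X_0^*,\dots,X_T^*$, put $\hat\alpha_{AB}(\theta)=P^*\{R^*(\tilde m(x))\le R(\theta)\}$.

### 2.2 Regression Bootstrap and Wild Bootstrap

These schemes keep the weights $K_t$. They replace the responses in (1.2) by

$$\hat m_g(X_t)+\hat\sigma_g(X_t)\varepsilon_{t+1}^*\qquad\text{and}\qquad\hat m_g(X_t)+(X_{t+1}-\hat m_h(X_t))\,\eta_{t+1},$$

respectively. The multipliers $\eta_t$ are i.i.d. from a fixed law with mean 0, variance 1 and finite third absolute moment. The resulting estimate $\hat m_h^*(x)$ defines the procedure

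$$\theta\mapsto P^*\{\hat m_h^*(x)-\hat m_g(x)\le\hat m_h(x)-\theta\},$$

which we denote by $\hat\alpha_{RB}$ and $\hat\alpha_{WB}$, respectively.

The simplest wild bootstrap uses normal multipliers and replaces both fitted curves by the constant $\hat m_h(x)$. It gives exactly $\hat\alpha_N(\theta)=\Phi(R(\theta))$.

### 2.3 Procedures of Regression Type

Fix $w_0>0$, which may be arbitrarily large. A sequence of procedures is *of regression type* if there are numbers $w=w_T\in[h,w_0]$ and statistics $\hat\theta,\hat\tau$ with the following properties.

**(R1)** $\hat\alpha$, $\hat\theta$ and $\hat\tau$ depend on the data only through the unordered set
$$\mathcal D_w=\{(X_t,X_{t+1}):|X_t-x|\le w\}.$$

**(R2)** $\hat\tau$ is bounded below by a positive constant, $\hat\tau\to\tau$ in probability under each model in $\mathcal M$, and
$$\sup_{\mathcal M}E\sup_\theta\big|\hat\alpha(\theta)-\Phi\big(\sqrt n(\hat\theta-\theta)/\hat\tau\big)\big|^2=o(h/w).$$

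For $w=O(h)$, condition (R2) asks only for first-order agreement with a normal law of the right variance. For every $w$ it permits arbitrary corrections of size $o(\sqrt h)$. If $Th^2\to\infty$, these include corrections of order $n^{-1/2}$, the order of the usual bootstrap refinements. The centre $\hat\theta$ is unrestricted, so any bias correction based on $\mathcal D_w$ is allowed. Some condition like (R2) is needed, because confidence sets drawn at random have exact coverage.

## 3 How Well Bootstrap Works

We use the following assumptions.

**(B1)** $K$ is symmetric, Lipschitz and supported on $[-1,1]$, with $\int K=1$. Moreover $h\to0$ and $Th\to\infty$.

**(B2)** $\int v^jK(v)\,dv=0$ for $1\le j<s$, and $h=T^{-\beta}$ with $1/s<\beta<1/3$.

**(B3)** $g=T^{-\beta'}$, $b=g^{1/13}$ and $\gamma_T=(c_*\log T)^{1/r}$. Here $\beta'\in(0,1/3)$ is small enough in terms of $\beta$ and $s$, and $c_*>0$ is small enough in terms of $\beta'$, $r$ and $A$.

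Assumption (B2) makes the smoothing bias negligible. It allows $h=T^{-1/5}$ when $s\ge6$. The lower bound does not need it.

**Theorem 1:** *Assume (B1). Let $\mathcal M=\mathcal M(1,s,A)$, with $A$ large enough in terms of $x$, $w_0$ and $s$. There is a constant $c>0$ such that every sequence of procedures of regression type satisfies*

$$\liminf_{T\to\infty}\ \sqrt{T/h}\ \sup_{\mathcal M}e_T(\hat\alpha)\ \ge\ c.\tag{3.1}$$

The proof uses only a fixed three-parameter family with constant $m$ and known $p_\varepsilon$. This family also satisfies all the assumptions that FKM impose on the model.

**Corollary 1:** *In the setting of Theorem 1, let $h=T^{-\beta}$. Then a bound (3.1) holds*

*(i) for $\hat\alpha_{WB}$, if $0<\beta<1/2$ and $g\to0$;*

*(ii) for $\hat\alpha_{RB}$, if $0<\beta<1/3$ and (B3) holds.*

The next theorem identifies the error. Put

$$D_1=(x-m(x))\,q(x,x),\qquad D_j=\int(y-m(x))\,q(x,y)\,q_{j-1}(y,x)\,dy\quad(j\ge2),$$

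$$\Delta=\frac{1}{2\tau p(x)}\sum_{j\ge1}D_j,\qquad d_T=\frac1n+\frac{h^2}{\sqrt n}+\sqrt n\,h^s.$$

The series converges geometrically. It measures how an innovation at $x$ changes the expected number of later visits near $x$. Under (B2),

$$d_T=\sqrt{h/T}\,\big(T^{-(1-3\beta)/2}+T^{-\beta}+T^{-(s\beta-1)}\big).\tag{3.2}$$

**Theorem 2:** *Assume (B1) and (B2). For every $\delta>0$, uniformly over $\mathcal M(r,s,A)$,*

$$\sup_z\Big|P\{R(m(x))\le z\}-\Phi\big(z+\Delta\sqrt{h/T}\big)\Big|=O(T^\delta d_T).$$

*The procedure $\hat\alpha_N$ is of regression type and has $\sup_{\mathcal M}e_T(\hat\alpha_N)=O(\sqrt{h/T})$. Hence the order in (3.1) is sharp under (B2).*

**Theorem 3:** *Assume (B1)–(B3). There is a $\delta>0$ such that*

$$\sup_{\mathcal M(r,s,A)}e_T(\hat\alpha_{AB})=O\big(T^{-\delta}\sqrt{h/T}\big).$$

**Remark.** The shift occurs in ordinary models. Even for white noise we have $\Delta=x/(2\tau)$, because consecutive pairs overlap. That part can be estimated locally, and Theorem 1 shows that other parts cannot be corrected locally. A shift cancels to first order in symmetric two-sided intervals, and we make no claim about those.

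## 4 Auxiliary Results: A Least Favourable Family

After a translation, $x=0$. Let $I=[-w_0,w_0]$ and $J=[-2w_0,2w_0]$. Fix a positive symmetric $C^\infty$ density $f$ that equals a constant $f_0$ on $[-8w_0,8w_0]$ and is proportional to $e^{-|y|}$ for large $|y|$. Let $\varsigma^2$ be its variance, and choose $p_\varepsilon$ so that $\varsigma\varepsilon_t$ has density $f$.

The function $\psi=-f'/f$ is odd, vanishes on $[-8w_0,8w_0]$, and has bounded derivatives of every order $\ge0$. Fix a $C^\infty$ function $\chi$ with $1_I\le\chi\le1_J$. Our family is

$$X_{t+1}=\theta+\frac{\varsigma\,\varepsilon_{t+1}}{v(X_t)},\qquad v(y)=\chi(y)+\mu\,(1-\chi(y))\,(1+\lambda\psi(y-\theta)),\tag{4.1}$$

where $|\theta|\le w_0$, $1\le\mu\le1+\lambda_0$ and $|\lambda|\le\lambda_0$.

We take $0<\lambda_0\le1/2$ so small that $\lambda_0\|\psi\|_\infty\le1/20$ and that $\varsigma/v$ has Lipschitz constant below 1. The family then lies in $\mathcal M(1,s,A)$ for large $A$, and it satisfies the contraction condition of FKM. Put

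$$\kappa=f_0\int\chi\le\tfrac14,\qquad\nu=\kappa\mu\le\tfrac12,\qquad\pi_\nu=\frac{\nu}{1-\kappa+\nu}.$$

We use $\nu$ as a parameter in place of $\mu$. Neither $\nu$ nor $\lambda$ affects transitions from $I$. The parameter $\nu$ sets the speed of return to $I$, and $\lambda$ makes this speed depend on the side on which the process left.

For $a\in[1/2,2]$, the variable $\theta+\varsigma\varepsilon_t/a$ is symmetric about $\theta$ and has the constant density $af_0$ on $J$. This allows a splitting in the spirit of Nummelin (1978). Define a stationary *labelled chain* $\tilde X$ as follows. Given $\tilde X_t=y$, call time $t$ *inner* with probability $\chi(y)$ and *outer* otherwise. Then put $\tilde X_{t+1}=\theta+\varsigma\varepsilon_{t+1}/a$, with $a=1$ if $t$ is inner and $a=\mu(1+\lambda\psi(y-\theta))$ if $t$ is outer.

**Lemma 4.1:** *The set $\mathcal D_{w_0}$ has the same law for $X$ and for $\tilde X$. Both stationary densities equal $f_0\pi_\nu/\kappa$ on $J$.*

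**Proof:** Let $\mathcal F$ consist of the functions $F=c_1+F_0+c_2\psi(\cdot-\theta)$, where $F_0$ is bounded and vanishes outside $J$. It contains $v=\mu+(1-\mu)\chi+\mu\lambda\psi(\cdot-\theta)$. Both transition kernels map $F$ to $c_1+f_0v\int F_0$.

Hence both stationary laws $\pi$ satisfy $\pi(F)=c_1+f_0\pi(v)\int F_0$. Taking $F=v$ gives $\pi(v)=\pi_\nu/\kappa$. So the two laws agree on $\mathcal F$, and the second claim follows.

Now let $G(y,y')$ be bounded and equal to 1 for $y\notin I$. The two kernels coincide for starting points in $I$. Therefore the map $F\mapsto E[G(X_0,X_1)F(X_1)\mid X_0=\cdot\,]$ sends $\mathcal F$ into $\mathcal F$ and is the same for both chains. By backward induction, $E\prod_tG_t(X_t,X_{t+1})$ is the same for both chains, for all such functions $G_t$. These expectations determine the law of $\mathcal D_{w_0}$. ∎

The next lemma is the main step. Put $\Psi_w=\sum_t1\{|X_t|\le w\}\,\psi(X_{t+1}-\theta)$.

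**Lemma 4.2:** *Let $\xi$ be a $C^\infty$ probability density with compact support in $(\kappa,\kappa(1+\lambda_0))$. Uniformly in $\theta$, $\lambda$, $w\le w_0$ and all functions $G$ of $\mathcal D_w$ with values in $[0,1]$,*

$$\int\xi\,\big(E_{\theta,\nu,\lambda}G-E_{\theta,\nu,0}G\big)\,d\nu=-\frac{\lambda}{T(1-\kappa)}\int\frac{(\nu^2\xi)'}{\pi_\nu}\,E_{\theta,\nu,0}[G\Psi_w]\,d\nu+O(1/T).\tag{4.2}$$

*Moreover, for $\lambda=0$ the score of $\mathcal D_w$ with respect to $\theta$ is $\Psi_w$.*

**Proof:** By Lemma 4.1 we may work with the labelled chain.

*Step 1: the likelihood.* A *stay* is a maximal run of inner times, recorded with its positions and with the next value, its *exit value*. The stays are i.i.d. A stay continues with probability $\kappa$ at each step, its positions have density $\chi/\int\chi$, and its exit value has density $(1-\chi)f(\cdot-\theta)/(1-\kappa)$. This law does not involve $\nu$ or $\lambda$. Let $\psi_i$ be the value of $\psi(\cdot-\theta)$ at the $i$-th exit value. It is bounded and has mean zero.

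Given the stays, the lengths of the outer runs are independent. The run after stay $i$ ends after one step with probability $\nu(1+\lambda\psi_i)$. At each later step it ends with probability $\nu$, because $\psi(\tilde X_t-\theta)$ has conditional mean zero and vanishes at inner times. The generating function of its length is therefore

$$\Gamma_i(z)=\Gamma(z)\big(1+\lambda\psi_i(1-z)\big),\qquad\Gamma(z)=\frac{\nu z}{1-(1-\nu)z}.$$

The probabilities that this length is at least $1,2,\dots$ have generating function
$$z(1-\Gamma_i)/(1-z)=\nu^{-1}\Gamma\,(1-\lambda\nu\psi_iz).$$
The initial outer run, which may be empty, has generating function $\Gamma_0=\pi_\nu+(1-\pi_\nu)\Gamma$.

Let $N$ be the number of stays whose exit value occurs by time $T$, and put $\Psi=\sum_{i\le N}\psi_i$. Let $j\ge0$ be the observed length of the unfinished stay, and put $\iota=1\{j=0\}$. The statistic $G$ is symmetric in the finished stays, so we may average over which of them is last. For $k\ge1$ this gives

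$$E_{\theta,\nu,\lambda}[G;\,N=k]=\sum_{j\ge0}\kappa^{(j-1)_+}\,\mathbb E\,[G\,W_{\nu,\lambda}].\tag{4.3}$$

Here $\mathbb E$ refers to $k$ independent stays and $j$ further independent inner positions. If $M$ is $T+1$ minus their total length, then

$$W_{\nu,\lambda}=\frac1{2\pi}\int_{-\pi}^{\pi}z^{-M}\,\nu^{-\iota}\,\Gamma_0\,\Gamma^k\,\Pi\;d\omega,\qquad z=e^{\mathrm i\omega},$$

where

$$\Pi=\begin{cases}\prod_{i\le k}(1+\lambda\psi_i(1-z)),&\iota=0,\\[2pt] k^{-1}\sum_{l\le k}(1-\lambda\nu\psi_lz)\prod_{i\ne l}(1+\lambda\psi_i(1-z)),&\iota=1.\end{cases}$$

*Step 2: averaging over $\nu$.* We have $|\Gamma|^{-2}=1+(1-\nu)|1-z|^2/\nu^2$, so $|\Gamma|\le e^{-\omega^2/10}$. Differentiation gives

$$(1-z)\,\Gamma^k=k^{-1}\nu\,(1-(1-\nu)z)\,\partial_\nu\Gamma^k.\tag{4.4}$$

Let $a(\nu,\omega)$ vanish for $\nu$ outside the support of $\xi$, and let its $\nu$-derivatives of orders $0,\dots,4$ be bounded. When $k|\omega|\ge1$, integrate by parts four times using (4.4). This yields

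$$\Big|\int a\,\Gamma^k\,d\nu\Big|\le C(1+k|\omega|)^{-4}e^{-k\omega^2/10}.\tag{4.5}$$

*Step 3: expansion in $\lambda$.* For real $u$ we have $|1+u(1-z)|^2=1+(u+u^2)|1-z|^2$. So each product over $i$ in $\Pi$ has modulus at most $e^{k\omega^2/20}$. Also
$$\sum_i\frac{\psi_i}{1+\lambda\psi_i(1-z)}=\Psi+O(k|\omega|).$$
The second $\lambda$-derivative of each such product is therefore bounded by

$$C\omega^2(\Psi^2+k+k^2\omega^2)\,e^{k\omega^2/20}\le C\omega^2(\Psi^2+k)\,e^{k\omega^2/10}.$$

Apply Taylor's formula to the products, and multiply out when $\iota=1$. We get

$$\Pi=1+\lambda\Psi\,(1-z-\iota\nu/k)+R_1+\nu R_2,$$

where $R_1$ and $R_2$ do not depend on $\nu$ and are bounded by $C(\Psi^2+k)(\omega^2+|\omega|/k)e^{k\omega^2/10}$. By (4.5), they contribute $O((\Psi^2+k)/k^3)$ to $\int\xi W_{\nu,\lambda}\,d\nu$.

For the linear term, (4.4) gives

$$\int\xi\nu^{-\iota}\Gamma_0\Gamma^k\Big(1-z-\frac{\iota\nu}k\Big)d\nu=-\frac1k\int\Gamma^k\Big\{\partial_\nu\big[\xi\nu^{1-\iota}(1-(1-\nu)z)\Gamma_0\big]+\iota\xi\nu^{1-\iota}\Gamma_0\Big\}d\nu.$$

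At $z=1$ the expression in braces equals $\nu^{-\iota}(\nu^2\xi)'$. In general it therefore equals $\nu^{-\iota}(\nu^2\xi)'\Gamma_0+\omega\,a(\nu,\omega)$, with $a$ as in Step 2. By (4.5), the second part contributes $O(|\Psi|/k^3)$. Altogether,

$$\int\xi\,W_{\nu,\lambda}\,d\nu=\int\Big(\xi-\lambda\frac\Psi k(\nu^2\xi)'\Big)W_{\nu,0}\,d\nu+O\Big(\frac{\Psi^2+k}{k^3}\Big).\tag{4.6}$$

*Step 4: summation.* For all parameters, $EN=T(1-\kappa)\pi_\nu$ and $\operatorname{var}N=O(T)$. Hence $P(N<cT)=O(1/T)$ for a small $c$. Since $|\Psi|\le\|\psi\|_\infty N$, this event contributes $O(1/T)$ to each term below.

Insert (4.6) into (4.3), use $\mathbb E\Psi^2\le Ck$, and sum over $k\ge cT$. The left side of (4.2) becomes

$$-\lambda\int(\nu^2\xi)'\,E_{\theta,\nu,0}[G\Psi/N;\ N\ge cT]\,d\nu+O(1/T).$$

Now $\Psi=\sum_t1\{t\text{ inner}\}\psi(\tilde X_{t+1}-\theta)$ is a martingale with bounded increments, so $E\Psi^2=O(T)$. By the Cauchy–Schwarz inequality, replacing $1/N$ by $1/EN$ costs $O(1/T)$.

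It remains to replace $\Psi$ by $\Psi_w$ when $\lambda=0$. Fix $t$. On the event $\{|\tilde X_t|>w,\ |\tilde X_{t+1}-\theta|>8w_0\}$, reflect $\tilde X_{t+1}$ about $\theta$. This preserves the law of the labelled chain, leaves $\mathcal D_w$ unchanged and reverses the sign of $\psi(\tilde X_{t+1}-\theta)$. Thus $E[\Psi\mid\mathcal D_w]=\Psi_w$, which proves (4.2).

Finally, $W_{\nu,0}$ does not depend on $\theta$. So for $\lambda=0$ the parameter $\theta$ enters the likelihood of the observed stays only through the exit values, and the score is $\Psi$. Conditioning on $\mathcal D_w$ gives the last claim. ∎

## 5 Auxiliary Results: A Uniform Edgeworth Expansion

We need an expansion that also applies to the fitted process. Consider stationary models (1.1) with a symmetric innovation density $f$ of variance 1 and the following properties.

**(E1)** $|m|$, $\sigma$ and $1/\sigma$ are bounded by $C$. For each $j$, $(1+|v|)^jf(v)\le C_j$. For all $u$ and $|y-x|\le1$, $q(u,y)\ge c$.

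**(E2)** The derivatives of orders at most $s$ of $f$ on $\mathbb R$, and of $m$ and $\sigma$ on $[x-h,x+h]$, are bounded by a number $\Lambda\ge1$, which may depend on $T$.

All bounds below are uniform over such models. An event is *overwhelmingly likely* if its complement has probability $O(T^{-k})$ for every $k$. We write $Z\prec a_T$ if $|Z|\le T^\delta a_T$ is overwhelmingly likely for every $\delta>0$. We write $Z=\tilde O(a_T)$ if $Z\prec\Lambda^Ca_T$ for a constant $C$ depending at most on $s$. Both notations also apply to nonrandom $Z$. By (E1), $\max_t|X_t|\prec1$.

**Lemma 5.1:** *Assume (E1), and let $1/T\le a\le1$. Suppose that $F(u,y)$ vanishes for $u$ outside an interval of length $2a$, and that $|F|\le C(1+|y|)^2$. Then*
$$\sum_t\{F(X_t,X_{t+1})-EF(X_0,X_1)\}\prec\sqrt{Ta}.$$

**Proof:** Let $\bar F(X_{t-1})=E[F(X_t,X_{t+1})\mid X_{t-1}]$. Along even $t$ and along odd $t$, the variables $F(X_t,X_{t+1})-\bar F(X_{t-1})$ are martingale differences. Their conditional absolute moments of each order $\ge2$ are $O(a)$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) bounds the $2k$-th moment of their sum by $C_k(Ta)^k$.

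Further, $|\bar F|\le Ca$, so Doeblin's condition gives a solution of the Poisson equation for $\bar F-E\bar F$ that is bounded by $Ca$. The remaining sum is thus, up to $O(a)$, a martingale with increments $O(a)$, and it obeys the same moment bound. Markov's inequality finishes the proof. ∎

We use the classical Edgeworth argument in the following form.

**Lemma 5.2:** *Let $S$ have a finite fourth moment and characteristic function $\phi_0+\phi_1$. Suppose that*

- *$\phi_1(0)=0$, and $\phi_1$ and its first three derivatives are $O(e^{-cn})$;*
- *$|\phi_0(\omega)|\le2\exp\{-cn\min(\omega^2,1)\}$ for all $\omega$;*
- *the first four derivatives of $\log\phi_0$ are $O(n)$ on a fixed neighbourhood of 0.*

*Then $\operatorname{var}S\asymp n$, $\operatorname{cum}_3S=O(n)$ and, uniformly in $y$,*

$$P\Big\{\frac{S-ES}{\sqrt{\operatorname{var}S}}\le y\Big\}=\Phi(y)-\frac{\operatorname{cum}_3S}{6(\operatorname{var}S)^{3/2}}(y^2-1)\varphi(y)+O(1/n).$$

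**Proof:** Up to exponentially small terms, the first three cumulants are given by the derivatives of $\log\phi_0$ at 0. This yields the upper bounds. The bound on $|\phi_0|$ at a large multiple of $n^{-1/2}$ yields the lower bound on the variance.

Compare the Fourier–Stieltjes transforms of the standardized law and of the expansion. For $|\omega|\le c\sqrt n$, Taylor's formula bounds their difference by $Cn^{-1}(\omega^4+\omega^6)e^{-\omega^2/4}+C|\omega|e^{-cn}$. For $c\sqrt n\le|\omega|\le n$, both are exponentially small. Apply the smoothing inequality (Feller, 1971, Section XVI.3) with cut-off $n$. ∎

**Proposition 5.1:** *Assume (B1), (B2), (E1) and (E2). There is a $\delta_0>0$, depending on $\beta$ and $s$, such that for $\Lambda\le T^{\delta_0}$*

$$\sup_z\big|P\{R(m(x))\le z\}-\Phi(z+\Delta\sqrt{h/T})\big|=\tilde O(d_T).$$

**Proof:** Put $\theta=m(x)$, $Y_t=K_t(X_{t+1}-\theta)$, $U_t=\sum_{i<t}Y_i$ and $V_t=\sum_{i<t}Y_i^2$. Write $U=U_T$, $V=V_T$ and

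$$B^2=EV=nc_K\sigma^2(x)p(x)\,(1+\tilde O(h)),\qquad Q=B^{-3}\sum_tE\,U_tY_t^2.$$

*Step 1: cumulants.* By (B2), for $j=0,1,2$ and all $u$,

$$\int K\Big(\frac{y-x}h\Big)(y-\theta)^j(m(y)-\theta)\,q(u,y)\,dy=\tilde O(h^{s+1}).\tag{5.1}$$

In particular $EY_t=\tilde O(h^{s+1})$. Since $|\operatorname{cov}(Y_0,Y_j)|\le Ch\rho^j$, it follows that $EU_t^2=O(n)$.

Given the past up to time $t-1$, the variables $U_t$, $U_t^2$ and $V_t$ are polynomials in $X_t$ of degree at most two. So (5.1) gives

$$EU_tY_t=\tilde O(\sqrt n\,h^{s+1}),\qquad EU_t^2Y_t=\tilde O(nh^{s+1}),\qquad EV_tY_t=\tilde O(nh^{s+1}).$$

By the symmetry of $f$ and of $K$,

$$EY_0^3=E\,K_0^3\{3(m(X_0)-\theta)\sigma^2(X_0)+(m(X_0)-\theta)^3\}=\tilde O(h^3).$$

Summing the increments of $U_t$, $U_t^2$, $U_tV_t$ and $U_t^3$, we obtain

$$\begin{aligned}EU&=\tilde O(Bd_T),&\operatorname{var}U&=B^2(1+\tilde O(d_T)),\\ \operatorname{cov}(U,V)&=B^3(Q+\tilde O(d_T)),\qquad&\operatorname{cum}_3U&=B^3(3Q+\tilde O(d_T)).\end{aligned}\tag{5.2}$$

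To evaluate $Q$, note that uniformly in $u$,
$$E[Y_1^2\mid X_0=u]=hc_K\sigma^2(x)q(u,x)+\tilde O(h^2).$$
Also $\int(1+|y|)\,|q(u,y)-q(x,y)|\,dy=\tilde O(h)$ for $|u-x|\le h$, by (E2) on $|y|\le T^\delta$ and by (E1) elsewhere. Conditioning on $X_1$ and using geometric ergodicity, we find for $j\ge2$

$$\operatorname{cov}(Y_0,Y_j^2)=h^2c_K\sigma^2(x)p(x)D_j+\rho^j\,\tilde O(h^3).$$

The same formula holds for $j=1$, because $Y_0Y_1^2$ vanishes unless both $X_0$ and $X_1$ lie within $h$ of $x$. Finally,
$$B^3Q=\sum_{j=1}^{T-1}(T-j)\operatorname{cov}(Y_0,Y_j^2)+\tilde O(n^2h^s).$$
Hence

$$Q=2\Delta\sqrt{h/T}+\tilde O(d_T).\tag{5.3}$$

*Step 2: characteristic functions.* We show that Lemma 5.2 applies to $U-aV$, uniformly for $|a|\le a_0$, a small constant. We use the operator method of Nagaev (1957).

Write $Y_t-aY_t^2=W(X_t,X_{t+1})$. On the Banach space $L^1\cap L^\infty$ define

$$(\mathsf P_\omega F)(y)=\int F(u)\,q(u,y)\,e^{\mathrm i\omega W(u,y)}\,du.$$

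The characteristic function of $U-aV$ is $\int(\mathsf P_\omega)^Tp$.

By (E1), the powers of $\mathsf P_0$ converge geometrically in norm to $F\mapsto p\int F$. Its resolvent is therefore uniformly bounded on a circle of some radius $\rho_1<1$ about 0 and on a small circle about 1. Since $W=0$ for $|u-x|>h$, we have for *all* real $\omega$

$$\|\mathsf P_\omega-\mathsf P_0\|\le Ch\min(|\omega|,1),\qquad\|\partial_\omega^j\mathsf P_\omega\|\le Ch\quad(1\le j\le4).$$

Expand the resolvent of $\mathsf P_\omega$ in a Neumann series on the two circles. This gives

$$\int(\mathsf P_\omega)^Tp=\ell_0(\omega)\,\ell(\omega)^T+\phi_1(\omega),\qquad\ell_0(0)=\ell(0)=1.$$

Together with their first four derivatives, $\ell_0-1$ and $\ell-1$ are $O(h)$, and $\phi_1$ is $O(\rho_1^T)$. The leading eigenvalue satisfies

$$\ell(\omega)=Ee^{\mathrm i\omega W(X_0,X_1)}+O(h^2\min(\omega^2,1)).$$

The event $|K_0|\ge c$ has probability at least $ch$. Given $X_0$ in this event, and for small $a_0$, the law of $W$ dominates $c$ times Lebesgue measure on an interval of length $c$, by (E1). Hence $1-E\cos\omega W\ge ch\min(\omega^2,1)$, and so $|\ell(\omega)|\le\exp\{-ch\min(\omega^2,1)\}$.

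Thus Lemma 5.2 applies. The variance and the third cumulant of $U-aV$ are polynomials in $a$ that are $O(n)$ on $[-a_0,a_0]$. All their coefficients are therefore $O(n)$.

*Step 3: studentization.* Lemma 5.1 gives $U\prec\sqrt n$, $V-B^2\prec\sqrt n$ and $\sum_tK_tY_t=\tilde O(\sqrt n+nh^2)$. It also shows that $\sum_tK_t\ge cn$ and $\sum_tK_t^2\le Cn$ are overwhelmingly likely.

So $R(\theta)=U/\hat V^{1/2}$, where
$$\hat V=\sum_tK_t^2(X_{t+1}-\hat m_h(x))^2=V+\tilde O(nd_T),\qquad \hat V^{1/2}=\frac B2+\frac V{2B}+\tilde O(Bd_T).$$

Let $|z|\le\log T$ and put $S=U-zV/(2B)$. Up to an event of negligible probability, $\{R(\theta)\le z\}$ lies between two events of the form $\{S\le zB/2+\tilde O(Bd_T)\}$ with nonrandom thresholds. By (5.2) and Step 2,

$$ES=-\frac{zB}2+\tilde O(Bd_T),\quad\operatorname{var}S=B^2(1-zQ+\tilde O(d_T)),\quad\operatorname{cum}_3S=B^3(3Q+\tilde O(d_T)).$$

The standardized thresholds are $z+z^2Q/2+\tilde O(d_T)$. Lemma 5.2 gives

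$$P\{R(\theta)\le z\}=\Phi(z)+\frac Q2\{z^2-(z^2-1)\}\varphi(z)+\tilde O(d_T).$$

With (5.3), this is the claim for $|z|\le\log T$. Monotonicity extends it to all $z$. ∎

**Lemma 5.3:** *Assume (B3). Uniformly over $\mathcal M$,*

$$\sup_{|u|\le\gamma_T}\big(|\hat m_g(u)-m(u)|+|\hat\sigma_g(u)-\sigma(u)|\big)\prec g/b,\qquad\sup_v|\hat f(v)-p_\varepsilon(v)|\prec b.$$

*It is overwhelmingly likely that $\hat f(v)=0$ for $|v|>3\log^2T$ and that $(\tilde m,\tilde\sigma,\hat f)$ satisfies (E1) with fixed constants and (E2) with $\Lambda=g^{-C}$. Here $C$ depends only on $s$.*

**Proof:** By (A2), $p(u)\ge ce^{-C|u|^r}$. So $p\ge b$ on $[-\gamma_T,\gamma_T]$ if $c_*$ is small.

For $j=0,1,2$, the average $(Tg)^{-1}\sum_tL((X_t-u)/g)X_{t+1}^j$ has mean $p(u)E[X_1^j\mid X_0=u]+O(g)$. By Lemma 5.1, its deviation from the mean is $\prec(Tg)^{-1/2}\le g$. A grid of mesh $T^{-2}$ makes this uniform in $|u|\le\gamma_T$. Taking quotients gives the first bound.

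It is overwhelmingly likely that $\max_t|\varepsilon_t|\le\log^2T$ and that at least $cT$ residuals are retained. These differ from the innovations by $\prec g/b$. Replacing them by the innovations changes their smoothed density by $\prec g/b^3\le b$.

The event $|X_t|\le\gamma_T$ is determined before $\varepsilon_{t+1}$ is drawn. By Azuma's inequality and a grid, the smoothed density of the retained innovations therefore differs from the smoothed $p_\varepsilon$ by $\prec T^{-1/2}/b\le b$. The smoothing bias is $O(b)$, and symmetrizing does not increase the error.

The support has length $O(\log^2T)$, so the variance before rescaling differs from 1 by $\prec b$. This proves the claims on $\hat f$, and (E1) follows. For (E2), differentiate the kernel sums, and note that near $x$ the denominator of $\hat m_g$ and the estimate $\hat\sigma_g$ are bounded below. ∎

## 6 Proofs

**Proof of Theorem 1:** We use the family (4.1). Let $\bar e_T$ be the largest coverage error in it. It suffices to consider subsequences along which $\bar e_T\to0$.

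Fix a smooth function $H:[0,1]\to[0,1]$ such that $-H'$ is a probability density with compact support in $(\alpha_1,\alpha_2)$. Put $G_\theta=H(\hat\alpha(\theta))$. Then
$$EG_\theta=-\int H'(\alpha)\,P\{\hat\alpha(\theta)\le\alpha\}\,d\alpha,$$
and so

$$|E_{\theta,\nu,\lambda_0}G_\theta-E_{\theta,\nu,0}G_\theta|\le2\bar e_T.\tag{6.1}$$

We evaluate the right side of (4.2) on average over $\theta$. Let $\zeta$ be a smooth probability density with compact support in $(-w_0,w_0)$. Put $Z_\theta=\sqrt n(\hat\theta-\theta)/\hat\tau$ and $\tilde G_\theta=H(\Phi(Z_\theta))$, and write $E$ for $E_{\theta,\nu,0}$.

The martingale $\Psi_w$ has $E\Psi_w^2=O(Tw)$. By (R2) and the Cauchy–Schwarz inequality,
$$E[(G_\theta-\tilde G_\theta)\Psi_w]=o(\sqrt n).$$
Since $\Psi_w$ is the score, integration by parts in $\theta$ gives

$$\int\zeta\,E[\tilde G_\theta\Psi_w]\,d\theta=-\int\zeta'\,E\tilde G_\theta\,d\theta+\sqrt n\int\zeta\,E\Big[\frac{H'(\Phi(Z_\theta))\,\varphi(Z_\theta)}{\hat\tau}\Big]d\theta.$$

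The first term is $O(1)$. In the second, the variable in brackets is bounded, $\Phi(Z_\theta)-\hat\alpha(\theta)\to0$ in probability, and $\bar e_T\to0$. The expectation therefore tends to $-c_H/\tau_\nu$, where

$$c_H=-\int H'(\alpha)\,\varphi(\Phi^{-1}(\alpha))\,d\alpha>0,\qquad\tau_\nu^2=\frac{c_K\varsigma^2\kappa}{f_0\pi_\nu}.$$

The value of $\tau_\nu$ comes from Lemma 4.1.

Integrate (4.2) against $\zeta$, with $G=G_\theta$ and $\lambda=\lambda_0$. By (6.1) and dominated convergence,

$$2\bar e_T\ge\sqrt{\frac hT}\,\Big\{\frac{\lambda_0c_H}{1-\kappa}\int\frac{(\nu^2\xi)'}{\pi_\nu\tau_\nu}\,d\nu+o(1)\Big\}-O(1/T).$$

The function $1/(\pi_\nu\tau_\nu)$ is a positive multiple of $\pi_\nu^{-1/2}$, so its derivative is strictly negative. One more integration by parts shows that the integral is positive. It does not depend on the procedure. Finally, $1/T=o(\sqrt{h/T})$ because $Th\to\infty$. ∎

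**Proof of Corollary 1:** In both cases put
$$\hat\theta=\hat m_h(x)-E^*\hat m_h^*(x)+\hat m_g(x),\qquad\hat\tau^2=\max\{n\operatorname{var}^*\hat m_h^*(x),\ \tfrac12\inf_{\mathcal M}\tau^2\}.$$
For large $T$ these are functions of $\mathcal D_{w_0}$. In case (ii) this uses the fact that $\hat f$ has mean 0 and variance 1.

(i) The procedure $\hat\alpha_{WB}$ is also a function of $\mathcal D_{w_0}$. As in Lemma 5.3,
$$\sup_{|u-x|\le h}|\hat m_h(u)-m(u)|\prec h+n^{-1/2}.$$
Put $a_t=K_t(X_{t+1}-\hat m_h(X_t))$. By Lemma 5.1, $\sum_t|a_t|^3\prec n$, and it is overwhelmingly likely that $\sum_ta_t^2\ge cn$ and $n\operatorname{var}^*\hat m_h^*(x)=\tau^2+o(1)$.

The Berry–Esseen theorem shows that the distance in (R2) is $\prec n^{-1/2}$. Its mean square is $o(h)$ because $\beta<1/2$. So Theorem 1 applies with $w=w_0$.

(ii) By Lemmas 5.1 and 5.3, the following statements are overwhelmingly likely.

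- We have $n\operatorname{var}^*\hat m_h^*(x)=\tau^2+o(1)$.
- The coefficients $K_t\hat\sigma_g(X_t)$ are bounded, $O(n)$ of them are nonzero, and at least $cn$ exceed $c$ in modulus.
- The density $\hat f$ has a bounded fourth moment and is bounded below on $[-1,1]$.

Lemma 5.2 then applies conditionally to $\sum_tK_t\hat\sigma_g(X_t)\varepsilon_{t+1}^*$, whose third cumulant is zero. Hence $\hat\alpha_{RB}$ is within $O(1/n)$ of $\Phi(\sqrt n(\hat\theta-\cdot)/\hat\tau)$, which is a procedure of regression type.

Apply Theorem 1 to that procedure on a slightly smaller interval of levels. Since $1/n=o(\sqrt{h/T})$ for $\beta<1/3$, the bound carries over to $\hat\alpha_{RB}$. ∎

**Proof of Theorem 2:** Models in $\mathcal M$ satisfy (E1) and (E2) with $\Lambda=A$. So the expansion is Proposition 5.1. As $\Delta$ is bounded on $\mathcal M$, (3.2) gives the bound on $e_T(\hat\alpha_N)$.

By Lemma 5.1 and Step 3 of the proof of Proposition 5.1, it is overwhelmingly likely that $n\hat s^2=\tau^2+o(1)$. Hence (R1) and (R2) hold with $w=h$, $\hat\theta=\hat m_h(x)$ and $\hat\tau^2=\max\{n\hat s^2,\tfrac12\inf_{\mathcal M}\tau^2\}$. ∎

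**Proof of Theorem 3:** Below, $\delta$ is a small positive constant that may decrease from line to line. We work on an overwhelmingly likely event on which the conclusions of Lemma 5.3 hold. Quantities of the fitted chain carry a star.

After the burn-in, the bootstrap sample is within $O(\rho^T)$ of the stationary fitted chain in total variation. Apply Proposition 5.1 to that chain, with $\Lambda=g^{-C}$. If $\beta'$ is small, (3.2) gives

$$\sup_z\big|P^*\{R^*(\tilde m(x))\le z\}-\Phi(z+\Delta^*\sqrt{h/T})\big|=O\big(T^{-\delta}\sqrt{h/T}\big).\tag{6.2}$$

Next we compare $\Delta^*$ with $\Delta$. By Lemma 5.3, (A2) and the choice of $\gamma_T$, uniformly in $|u|\le\gamma_T$,

$$|q^*(u,x)-q(u,x)|+\int(1+|y|)\,|q^*-q|(u,y)\,dy+\int_{|y|>\gamma_T}(1+|y|)\,q(u,y)\,dy=O(T^{-\delta}).$$

All transition densities are uniformly bounded, and

$$(q^*_{j+1}-q_{j+1})(u,x)=\int(q^*-q)(u,y)\,q_j^*(y,x)\,dy+\int q(u,y)\,(q_j^*-q_j)(y,x)\,dy.$$

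By induction,
$$\sup_{|u|\le\gamma_T}|q_j^*(u,x)-q_j(u,x)|\le CjT^{-\delta}.$$
It follows that $|D_j^*-D_j|\le CjT^{-\delta}$. For both chains, $D_j$ and $q_j(u,x)-p(x)$ are $O(\rho^j)$. Cutting at $j=\lceil\log^2T\rceil$, we obtain $p^*(x)-p(x)=O(T^{-\delta})$ and then $\Delta^*-\Delta=O(T^{-\delta})$.

So (6.2) holds with $\Delta$ in place of $\Delta^*$. Put $F(z)=\Phi(z+\Delta\sqrt{h/T})$. Then it is overwhelmingly likely that

$$\hat\alpha_{AB}(m(x))=F\big(R(m(x))\big)+O\big(T^{-\delta}\sqrt{h/T}\big).$$

The function $F$ is continuous and strictly increasing. By Theorem 2 and (3.2), the law of $F(R(m(x)))$ is therefore within $O(T^{-\delta}\sqrt{h/T})$ of the uniform law in Kolmogorov distance. The theorem follows. ∎
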